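\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\Prob}{\mathbb{P}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{\LARGE \bf A short proof that periodic sampling outperforms maximum norm triggering for high-dimensional integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note considers an $n$-dimensional single integrator that is driven by a standard Wiener process and reset to the origin at each sampling instant.
Meister and Allg\"ower proved that, for all large $n$, level-triggered sampling with the maximum norm has a higher long-run quadratic cost than periodic sampling at the same average rate.
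Their proof rests on sharp asymptotics for Brownian exit times and on a Gumbel limit theorem for the inter-event time.
We give a self-contained proof that needs neither.
It consists of one application of optional stopping, one application of the Cauchy--Schwarz inequality, and the observation that the exit time of Brownian motion from an interval has a bounded density that vanishes at zero.
A short additional calculation shows that the result holds for every $n\geq 400$.
\end{abstract}

\begin{keywords}
Event-triggered control, Sampled-data control, Brownian exit times.
\end{keywords}

\section{Introduction}

An event-based controller lets the state of the plant decide when to sample, whereas a periodic controller follows a clock.
One expects the additional information to pay off in a lower cost at the same average sampling rate.
A scheme that is at least as good as periodic control in this comparison is called consistent \cite{Antunes2016}.

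For a scalar integrator with impulsive inputs, \cite{Astrom2002} confirmed this expectation for level-triggered sampling.
The advantage persists in every dimension if the level is measured in the Euclidean norm, see \cite[Paper~II]{Henningsson2012} and \cite{Goldenshluger2017}.
In contrast, Meister and Allg\"ower \cite[Thm.~1]{MeisterAllgower2023} showed that maximum norm triggering is inconsistent in all sufficiently large dimensions.
This disproved the suggestion in \cite[Rem.~1]{Goldenshluger2017} that the choice of norm is immaterial.

Their method goes back to the analysis of a consensus problem by Meister, Aurzada, Lifshits and Allg\"ower \cite{Meister2022,Meister2024}.
It weighs the variance of the inter-event time against an error term of order $n^{-1/2}$.
To find this variance, \cite{Meister2022,Meister2024} start from the sharp small-time asymptotics of a Brownian exit time, derive a Gumbel limit for the centered and rescaled inter-event time, and establish convergence of its first two moments.
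The proof in \cite{MeisterAllgower2023}, the simplest one we are aware of, replaces the last of these steps by a lemma on variances under weak convergence.
It still requires the other two.

In this note, we prove the same theorem without any of these steps.
We keep the idea of weighing the variance against an error term, but we bound the error \emph{in terms of the standard deviation $\sigma_n$ of the inter-event time itself}.
It then suffices to show $\sigma_n>2/\sqrt{n(n-2)}$.
This is far below the true order $(\ln n)^{-2}$, and it follows from a crude bound on a density.
We never have to determine the size of the inter-event time or the shape of its distribution.
The argument also yields the explicit sufficient condition $n\geq400$, whereas the theorem in \cite{MeisterAllgower2023} leaves the dimension unspecified.

The remainder is organized in three parts.
Section~\ref{sec:setup} recalls the problem, Section~\ref{sec:analysis} contains the proof and the explicit bound, and Section~\ref{sec:conclusion} concludes.

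\section{Setup and Problem Formulation}\label{sec:setup}

We adopt the setting of \cite{MeisterAllgower2023}.
The state $x(t)\in\mathbb{R}^n$ obeys
\begin{equation}\label{eq:system}
	\diff x(t) = u(t)\diff t + \diff v(t), \qquad x(0)=0,
\end{equation}
where the components $v_1,\dots,v_n$ of $v$ are independent standard Wiener processes.
Given sampling instants $0=t_0<t_1<\cdots$, the input
\begin{equation}\label{eq:input}
	u(t) = -\sum_{k\geq1}\delta(t-t_k)\,x(t_k^-),
\end{equation}
with $\delta$ the Dirac impulse, returns the state to zero at each of them.
In other words, $x(t)=v(t)-v(t_k)$ for $t\in[t_k,t_{k+1})$.
Performance is measured by
\begin{equation}\label{eq:cost}
	J := \limsup_{M\to\infty}\frac1M\int_0^M \E{\lVert x(t)\rVert_2^2}\diff t .
\end{equation}

Two sampling schemes are compared.
Periodic control uses $t_k=k\tau_{\mathrm{per}}$ for a constant $\tau_{\mathrm{per}}>0$, and we denote its cost by $J_{\mathrm{per}}(\tau_{\mathrm{per}})$.
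Maximum norm triggering samples whenever $\lVert x(t)\rVert_\infty$ reaches a level $\Delta>0$.
Its cost is denoted by $J_\infty(\Delta)$, and its first inter-event time is
\begin{equation}\label{eq:trigger}
	\tau_\infty(\Delta) := \inf\{t>0 : \lVert v(t)\rVert_\infty\geq\Delta\}.
\end{equation}
The average sampling rates agree if $\tau_{\mathrm{per}}=\E{\tau_\infty(\Delta)}$.
The problem is to decide which cost is smaller under this constraint.

\section{Performance Analysis}\label{sec:analysis}

We first fix notation and write down both costs.
This part is routine and corresponds to the reductions in \cite{MeisterAllgower2023}.
The new argument is the proof of Theorem~\ref{thm:main}.

\subsection{Preliminaries}

Besides scaling and the strong Markov property, we use two textbook facts about Brownian motion, see, e.g., \cite[Secs.~1.3 and 2.6]{Karatzas1991}.
\begin{itemize}
	\item[(F1)] Optional stopping: $\E{v_1(\rho)^2}=\E{\rho}$ for every bounded stopping time $\rho$.
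	\item[(F2)] The first time at which $v_1$ hits $1$ has the density $(2\pi t^3)^{-1/2}e^{-1/(2t)}$, $t>0$. The same holds for $-1$.
\end{itemize}

Define the independent and identically distributed exit times $T_i:=\inf\{t>0:|v_i(t)|\geq1\}$, and let
\begin{equation*}
	S(t):=\Prob(T_1>t), \qquad \theta_k:=\min(T_1,\dots,T_k).
\end{equation*}
Then $\tau_\infty(1)=\theta_n$ and $\Prob(\theta_k>t)=S(t)^k$.
Hence, the mean $\mu_k>0$ and the variance $\sigma_k^2$ of $\theta_k$ satisfy
\begin{equation}\label{eq:moments}
	\mu_k=\int_0^\infty \! S(t)^k\diff t, \quad
	\mu_k^2+\sigma_k^2=2\int_0^\infty \! tS(t)^k\diff t .
\end{equation}
With $\wedge$ denoting the minimum, (F1) gives $\E{t\wedge T_1}\leq1$ for all $t$.
Thus, $\mu_k\leq\E{T_1}\leq1$ and $S(t)\leq1/t$, so $\sigma_k$ is finite for $k\geq3$.

The time $T_1$ equals one of the two hitting times in (F2).
By a union bound, $\Prob(T_1\in A)\leq\int_A g(t)\diff t$ for every Borel set $A\subset(0,\infty)$, where
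\begin{equation*}
	g(t):=\sqrt{2/\pi}\;t^{-3/2}e^{-1/(2t)} .
\end{equation*}
Therefore, $T_1$ has a density $f\leq g$, and $\theta_k$ has the density
\begin{equation}\label{eq:density}
	p_k(t)=k f(t)S(t)^{k-1}.
\end{equation}

The event-based cost is determined by
\begin{equation*}
	q_n:=\E{\int_0^{\theta_n}v_1(t)^2\diff t}
\end{equation*}
through the usual renewal argument.

\begin{lem}\label{lem:renewal}
For all $n\geq1$ and $\Delta>0$,
\begin{equation*}
	\E{\tau_\infty(\Delta)}=\Delta^2\mu_n, \qquad
	J_\infty(\Delta)=\Delta^2\,\frac{n q_n}{\mu_n}.
\end{equation*}
\end{lem}
\begin{proof}
The argument is written out in Appendix~\ref{app:renewal}.
\end{proof}

\subsection{Periodic Control}

The baseline cost is well known, cf.\ \cite{Astrom2002,MeisterAllgower2023}.

\begin{prop}\label{prop:periodic}
For every $\tau_{\mathrm{per}}>0$, we have $J_{\mathrm{per}}(\tau_{\mathrm{per}})=n\tau_{\mathrm{per}}/2$.
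\end{prop}
\begin{proof}
On $[t_k,t_{k+1})$, the integrand in \eqref{eq:cost} equals $n(t-t_k)$.
Its average over each period is $n\tau_{\mathrm{per}}/2$.
\end{proof}

\subsection{Event-Based Control}

Our only tool for bounding a variance from below is the classical fact that, under a given bound on the density, the uniform distribution has the least variance.

\begin{lem}\label{lem:spread}
If a real random variable $Y$ with finite mean has a density bounded by $K$, then its variance is at least $1/(12K^2)$.
\end{lem}
\begin{proof}
We have $\Prob(|Y-\E{Y}|>r)\geq1-2Kr$ for $r\geq0$.
Thus, the variance is at least $\int_0^{1/(2K)}2r(1-2Kr)\diff r=1/(12K^2)$.
\end{proof}

We are now ready to reprove \cite[Thm.~1]{MeisterAllgower2023}.

\begin{thm}\label{thm:main}
Consider system \eqref{eq:system} with input \eqref{eq:input} and cost \eqref{eq:cost}.
There is an $n_0$ such that, for all $n\geq n_0$ and all $\Delta>0$,
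\begin{equation*}
	J_{\mathrm{per}}(\E{\tau_\infty(\Delta)})<J_\infty(\Delta).
\end{equation*}
\end{thm}
\begin{proof}
Let $n\geq9$.
By Lemma~\ref{lem:renewal} and Proposition~\ref{prop:periodic}, the claimed inequality is equivalent to $2q_n>\mu_n^2$.

\emph{Step 1: Optional stopping.}
Let $m(t):=\E{v_1(t)^2\mathbf{1}_{\{T_1>t\}}}$.
Since $v_1(T_1)^2=1$, fact (F1) gives
\begin{equation*}
	tS(t)\leq\E{t\wedge T_1}=\E{v_1(t\wedge T_1)^2}=m(t)+1-S(t).
\end{equation*}
As $T_2,\dots,T_n$ are independent of $v_1$, it follows that
\begin{align*}
	q_n&=\int_0^\infty m(t)S(t)^{n-1}\diff t\\
	&\geq\int_0^\infty\bigl(tS(t)^n-S(t)^{n-1}+S(t)^n\bigr)\diff t .
\end{align*}
By \eqref{eq:moments}, this reads
\begin{equation}\label{eq:step1}
	2q_n-\mu_n^2\geq\sigma_n^2-2(\mu_{n-1}-\mu_n).
\end{equation}

\emph{Step 2: Cauchy--Schwarz.}
The probability densities $p_{n-2}$, $p_{n-1}$ and $p_n$ are positive on the same set, and we integrate over this set.
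There, \eqref{eq:density} gives $p_{n-1}^2/p_n=\frac{(n-1)^2}{n(n-2)}\,p_{n-2}$, so that
\begin{equation*}
	\int\frac{(p_{n-1}-p_n)^2}{p_n}\diff t=\frac{(n-1)^2}{n(n-2)}-1=\frac1{n(n-2)} .
\end{equation*}
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:step2}
	\begin{aligned}
		\mu_{n-1}-\mu_n
		&=\int(t-\mu_n)\sqrt{p_n}\cdot\frac{p_{n-1}-p_n}{\sqrt{p_n}}\diff t\\
		&\leq\frac{\sigma_n}{\sqrt{n(n-2)}} .
	\end{aligned}
\end{equation}
In view of \eqref{eq:step1}, it remains to show $\sigma_n>2/\sqrt{n(n-2)}$.

\emph{Step 3: A density bound.}
The function $g$ is bounded and tends to $0$ as $t\downarrow0$.
Fix $a>0$ with $g\leq1/8$ on $(0,a]$, and note that $S(a)\leq\Prob(|v_1(a)|<1)<1$.
Distinguishing $t\leq a$ and $t>a$ in \eqref{eq:density}, we see that $p_n/n\leq\max\{1/8,\,S(a)^{n-1}\sup g\}$.
Hence,
\begin{equation}\label{eq:step3}
	p_n(t)\leq n/8\quad\text{for all }t>0
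\end{equation}
holds for all sufficiently large $n$.
For such $n$, Lemma~\ref{lem:spread} and $n\geq9$ give
\begin{equation*}
	\sigma_n^2\geq\frac{16}{3n^2}>\frac4{n(n-2)},
\end{equation*}
which completes the proof.
\end{proof}

\begin{remark}
Inequality \eqref{eq:step1} is a variant of an estimate in the proof of \cite[Thm.~2]{Meister2022}, where the error term is a constant multiple of $n^{-1/2}$.
The insight that the variance of the inter-event time causes the performance loss is due to that work.
Inequality \eqref{eq:step2} is the Hammersley--Chapman--Robbins bound \cite{Hammersley1950,Chapman1951}, with the dimension in the role of the parameter.
The use of Cauchy--Schwarz to bound expected extremes is also classical, see \cite{Hartley1954}.
Our contribution is to combine these ideas so that \eqref{eq:step3} is all one needs to know about the inter-event time.
\end{remark}

Apart from $n\geq9$, the dimension is restricted only by \eqref{eq:step3}.
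This condition is easy to check with numbers.

\begin{prop}\label{prop:explicit}
Theorem~\ref{thm:main} holds with $n_0=400$.
\end{prop}
\begin{proof}
The calculation is given in Appendix~\ref{app:explicit}.
\end{proof}

We do not claim that this value is optimal.
The simulations in \cite{MeisterAllgower2023} place the crossover near $n=40$.

\begin{remark}
Consider the delay-free consensus problem of \cite{Meister2024}, with $n$ agents on a connected undirected graph and a common triggering level.
By \cite[Lems.~1--3 and Thm.~1]{Meister2024}, the ratio of event-based to periodic cost at equal rates is again $2q_n/\mu_n^2$.
The proof above therefore also covers \cite[Thm.~2]{Meister2024} and shows that periodic control is strictly better there for $400$ or more agents.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof that, for the reset integrator \eqref{eq:system}, \eqref{eq:input} with quadratic cost, periodic sampling outperforms maximum norm triggering at equal average rates in every dimension $n\geq400$.
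In the cost comparison \eqref{eq:step1}, irregular sampling contributes a loss of $\sigma_n^2$, while reacting to the state gains at most about $2\sigma_n/n$.
The loss prevails for large $n$ because the density of a single exit time vanishes at zero.

The argument does not identify the smallest admissible $n_0$.
It also relies on the inter-event time being a minimum of independent exit times, so the question raised in \cite{MeisterAllgower2023} for $p$-norms with $2<p<\infty$ is not addressed here.

\appendix

\subsection{Proof of Lemma~\ref{lem:renewal}}\label{app:renewal}

Let $x$ be the closed-loop state for level $1$ and noise $v$.
Then $\Delta x(t/\Delta^2)$ is the closed-loop state for level $\Delta$ and noise $\Delta v(t/\Delta^2)$, which is again a standard Wiener process.
This substitution multiplies both the inter-event times and the cost \eqref{eq:cost} by $\Delta^2$.
We may therefore assume $\Delta=1$, in which case the first identity is the definition of $\mu_n$.

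Let $R_k:=\int_{t_{k-1}}^{t_k}\lVert x(t)\rVert_2^2\diff t$.
By the strong Markov property, the pairs $(t_k-t_{k-1},R_k)$, $k\geq1$, are independent and identically distributed.
We have $\E{t_1}=\mu_n\in(0,1]$ and, by symmetry of the coordinates, $\E{R_1}=nq_n\leq n$.
For $k\geq1$ and $t_k\leq M<t_{k+1}$,
\begin{equation*}
	\frac1{t_{k+1}}\sum_{j=1}^kR_j
	\leq\frac1M\int_0^M\lVert x(t)\rVert_2^2\diff t
	\leq\frac1{t_k}\sum_{j=1}^{k+1}R_j .
\end{equation*}
By the strong law of large numbers, almost surely $t_k\to\infty$ and both outer terms tend to $nq_n/\mu_n$.
The middle term never exceeds $n$.
By bounded convergence, its expectation has the same limit as $M\to\infty$, which is the second identity.

\subsection{Proof of Proposition~\ref{prop:explicit}}\label{app:explicit}

We verify \eqref{eq:step3} for $n\geq400$.
Since $(\ln g)'(t)=(1-3t)/(2t^2)$, the function $g$ increases on $(0,1/3]$.
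For $t\leq1/11$, we thus have
\begin{equation*}
	\frac{p_n(t)}{n}\leq g\!\left(\tfrac1{11}\right)
	=\sqrt{\frac2\pi}\,\frac{11^{3/2}}{e^{11/2}}
	<\frac{0.8\cdot37}{240}<\frac18 .
\end{equation*}

For $t>1/11$, we use Gordon's inequality \cite{Gordon1941}: a standard normal variable $Z$ satisfies
\begin{equation*}
	\Prob(Z\geq z)\geq\frac{z}{1+z^2}\cdot\frac{e^{-z^2/2}}{\sqrt{2\pi}}, \qquad z>0 .
\end{equation*}
With $z=t^{-1/2}$, this gives
\begin{equation*}
	1-S(t)\geq\Prob(|v_1(t)|\geq1)\geq\frac{t^2}{1+t}\,g(t)\geq\frac{g(t)}{132}.
\end{equation*}
Moreover, $y(1-y)^{n-1}\leq ye^{-(n-1)y}\leq1/(e(n-1))$ for $y\in[0,1]$.
Taking $y=1-S(t)$, we conclude that
\begin{equation*}
	\frac{p_n(t)}{n}\leq132\,(1-S(t))\,S(t)^{n-1}\leq\frac{132}{399\,e}<\frac18 .
\end{equation*}

\end{document}
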